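# The optimal approximation factor for learning docking potentials with clustered penalties

Claude

*Autonomous unpublished manuscript*

Docking potentials can be trained by penalizing incorrect geometries that score too well, with one penalty for each cluster of similar geometries. Ravikant and Elber gave an algorithm whose cost, up to a tolerance on the constraints, is at most $K$ times the optimum over all parameters and clusterings. Here $K$ is a covering number, for which they give the bound 4096, and their iteration bound is also proportional to $K$. For finite sets of decoys, we show that the threshold for polynomial-time learning is a geometric constant $\gamma$, the gap between ordinary and fractional clustering. Every factor above $\gamma$ is attainable. If the features are arbitrary and their number is part of the input, no factor below $\gamma$ is attainable unless $\mathsf P=\mathsf{NP}$. We prove $\gamma\le226$ at every cluster radius, and $4\le\gamma\le100$ when the radius is less than twice the length that weights rotations in the metric. If the learner may double the radius the threshold is 1, while any smaller enlargement leaves it at least 3/2. Our iteration bounds do not contain $K$. With a convex subproblem in each iteration, the bound falls to the square root of the earlier one, up to a logarithmic factor.

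## INTRODUCTION

A docking program predicts the structure of a protein complex by scoring relative placements of two chains. For rigid chains the placements form the six-dimensional group $SE3$, and a fine grid on this group can be scored exhaustively. A potential can therefore be trained against every incorrect placement (decoy) on the grid.

How the mistakes are counted matters. Charging only the worst decoy of a complex ignores the number of wrong binding modes. Charging every decoy counts one wrong mode many times. Ravikant and Elber [1] proposed to group the decoys into clusters of radius $\varepsilon$ and to charge the worst violation in each cluster. The parameters and the clustering are then optimized together, and the problem is no longer convex.

### General considerations for learning with clusters

Let $\sigma^*$ be the joint optimum. Suppose there are $n$ training complexes, the penalty has weight $C$, and constraints may be violated by a tolerance $\upsilon$. The main theorem of Ref. 1 gives a solution of cost at most $K\sigma^*$ after

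$$K\max\left\{\frac{2n\sigma^*}{C\upsilon},\ \frac{8\bar\Delta^2\bar R^2\sigma^*}{\upsilon^2}\right\}\tag{1}$$

iterations. The constants $\bar\Delta$ and $\bar R$ bound the losses and the feature differences, and the estimate given for the covering number is $K\le4^6$.

The factor $K$ arises because clusters are fixed when they are discovered, so one optimal cluster may be split among many of them. We do not fix any clusters during learning. Instead, overlapping clusters share the payment for a decoy, which makes the problem convex. This relaxation loses a factor $\gamma$ that depends only on the geometry. We bound $\gamma$, attain it with few docking iterations (Theorem 2), and prove that it is the exact threshold for polynomial-time algorithms with general features (Theorem 3).

We first define the two penalties. We then describe the algorithm and prove its convergence, and finally turn to the lower bounds.

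## FUNCTIONAL FORM FOR THE PENALTY

### Clustered penalty

A transformation $\tau=(t,u)$ consists of a translation and a rotation matrix. For a fixed length $L>0$ we use the metric that underlies the volume calculation of Ref. 1,

$$\Theta(\tau,\tau')^2=|t-t'|^2+L^2\|u-u'\|_F^2 .$$

Balls are open and may be centered anywhere in $SE3$. An *$r$-cluster* is a nonempty set contained in a ball of radius $r$. The optimum always uses radius $\varepsilon$. We allow the learner radius $\lambda\varepsilon$ with $\lambda\ge1$; the setting of Ref. 1 is $\lambda=1$. For a finite set $Y\subset SE3$ and $f:Y\to\mathbb R$, put

$$F_\lambda(f)=\min_\Pi\sum_{B\in\Pi}\max_{\tau\in B}\,[f(\tau)]_+ ,$$

where $\Pi$ ranges over partitions of $Y$ into $\lambda\varepsilon$-clusters. The function $F_\lambda$ is monotone, positively homogeneous, and 1-Lipschitz in the $\ell_1$ norm.

Complex $i$ has a finite set $Y_i$ of decoys, and there are $N$ decoys in total. Decoy $j$ has a loss $\Delta_j\ge0$ and a vector $\psi_j\in\mathbb R^m$, the native features minus its own. All data, including the transformations, are rational. Rational transformations are dense in $SE3$. The violation of decoy $j$ under the parameters $P\in\mathbb R^m$ is

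$$\ell_j(P)=\Delta_j(1-P\cdot\psi_j).$$

Let $G>0$ be an upper bound for the norms $|\Delta_j\psi_j|$; one may take $G=\bar\Delta\bar R$. For $w\in\mathbb R^N$ write $\mathcal F_\lambda(w)=\frac Cn\sum_iF_\lambda(w|_{Y_i})$. The cost with tolerance $\upsilon$ and the optimum are

$$J_{\lambda,\upsilon}(P)=\tfrac12|P|^2+\mathcal F_\lambda(\ell(P)-\upsilon),\qquad \sigma^*=\min_PJ_{1,0}(P),$$

where $\upsilon$ is subtracted from every coordinate. In this notation the guarantee of Ref. 1 is $J_{1,\upsilon}(P)\le K\sigma^*$.

### Fractional penalty

Let $B$ range over the $\varepsilon$-clusters in $Y$, and define

$$F^*(f)=\min\Big\{\sum_Bx_B:\ x\ge0,\ \sum_Bx_B\mathbf 1_B\ge f\Big\}=\max\Big\{\beta\cdot f:\ \beta\ge0,\ \sum_{\tau\in B}\beta_\tau\le1\ \ \forall B\Big\}.\tag{2}$$

The equality is linear programming duality. Every partition gives a feasible $x$, so $F^*\le F_1$.

**Definition.** The *clustering gap* $\gamma_\lambda$ is the supremum of $F_\lambda(f)/F^*(f)$ over finite sets $Y$ of rational transformations and functions $f$ with $F^*(f)>0$. We write $\gamma=\gamma_1$.

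The gap depends only on $\lambda$ and the geometric parameters $\varepsilon,L$. A single point shows that $\gamma_\lambda\ge1$.

Let $\mathcal A$ be the polytope of vectors $\alpha\in\mathbb R^N_{\ge0}$ whose sum over every $\varepsilon$-cluster of every complex is at most $C/n$. By Eq. (2),

$$\max_{\beta\in\mathcal A}\beta\cdot w\le\mathcal F_1(w),\qquad \mathcal F_\lambda(w)\le\gamma_\lambda\max_{\beta\in\mathcal A}\beta\cdot w.\tag{3}$$

We associate with $\alpha$ the parameter vector $P(\alpha)=\sum_j\alpha_j\Delta_j\psi_j$.

## ALGORITHM TO DETERMINE THE POTENTIAL PARAMETERS

The analysis in Ref. 1 extends that of the structural SVM [2]. Faster rates for the structural SVM have been obtained by one-slack and Frank–Wolfe methods [3], and by applying Nesterov's smoothing [4] as in Ref. 5. Those results concern a convex objective and do not optimize over clusterings. Our iterations adapt the Frank–Wolfe and Nesterov schemes. Greedy suppression of overlapping candidates inside max-margin training was used for object detection by King [6].

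The geometric ingredients also have precedents. Equation (2) is a finite form of the functional covering number of Artstein-Avidan and Slomka [7]. Greedy covering with a doubled radius is classical for center problems [8]. Dumitrescu, Ghosh, and Tóth [9] bounded greedy covering of unweighted Euclidean points by the kissing number. Theorem 1 adapts their argument to weights and to the curved space $SE3$. We know of no earlier improvement of the factor $K$ for the joint problem, and of no earlier hardness of approximation result for it.

### Algorithm description

Let $\kappa_\lambda$ be the largest number of points in an $\varepsilon$-ball with pairwise distances at least $\lambda\varepsilon$. The algorithm calls a routine that receives $w\in\mathbb R^N$ and returns $\beta\in\mathcal A$ with

$$\mathcal F_\lambda(w)\le\rho\,\beta\cdot w.\tag{4}$$

There are two choices.

The *linear programming routine* maximizes $\beta\cdot w$ over $\mathcal A$. By Eq. (3) it satisfies Eq. (4) with $\rho=\gamma_\lambda$, for all $\lambda$ at once.

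The *greedy routine* treats each complex separately. While some unassigned decoy has $w_j>0$, it selects the one with the largest $w_j$ as a center, and assigns to it all unassigned decoys at distance less than $\lambda\varepsilon$. The remaining decoys become singletons of cost zero. If $Z$ is the set of all centers, this clustering costs $\frac Cn\sum_{j\in Z}w_j$. An $\varepsilon$-cluster contains at most $\kappa_\lambda$ centers. Therefore $\beta=\frac{C}{n\kappa_\lambda}\mathbf 1_Z$ lies in $\mathcal A$ and satisfies Eq. (4) with $\rho=\kappa_\lambda$.

**Algorithm for learning with fractional clusters**

1. Set $\alpha=0$ and $h=\upsilon/(4G^2)$.
2. Dock all complexes with the parameters $P(\alpha)$. Let $\ell=\ell(P(\alpha))$ and $w=\ell-\frac34\upsilon$.
3. Call the routine on $w$ to obtain $\beta$. Put $S=\|\alpha\|_1+\|\beta\|_1$.
4. If $\beta\cdot w\le\alpha\cdot\ell$, **return** $P(\alpha)$.
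5. If $S\le h$, **return** $P(\beta)$.
6. Replace $\alpha$ by $\alpha+(h/S)(\beta-\alpha)$ and go to step 2.

An *iteration* scores all decoys for one parameter vector and forms one new weighted sum of feature vectors. With the greedy routine, no linear or quadratic program is solved.

### Algorithm convergence

We begin with the geometric constants.

**Theorem 1.** *For all $\varepsilon,L>0$ and $\lambda\ge1$ we have $\gamma_\lambda\le\kappa_\lambda$. Moreover, $\kappa_1\le226$, and $\kappa_1\le100$ if $\varepsilon\le2L$. Finally, $\kappa_\lambda\le2$ for $\lambda\ge\sqrt3$, and $\kappa_2=1$.*

*Proof.* The greedy routine applied to one set gives $F_\lambda\le\kappa_\lambda F^*$. The triangle inequality gives $\kappa_2=1$. Since $\Theta$ is a Euclidean distance in $\mathbb R^{12}$, three points in the $\varepsilon$-ball about $c$ satisfy

$$\sum_{i<j}\Theta(\tau_i,\tau_j)^2\le3\sum_i\Theta(\tau_i,c)^2<9\varepsilon^2 .$$

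This proves the bound for $\lambda\ge\sqrt3$.

To bound $\kappa_1$, choose units with $8L^2=1$ and represent rotations by unit quaternions. Then

$$\Theta^2=|t-t'|^2+\sin^2\theta,\qquad\theta=\arccos|q\cdot q'|\in[0,\pi/2].\tag{5}$$

Put $\phi_0=\arcsin\min\{\varepsilon,1\}$ and $k=\sin\phi_0/\phi_0$. The condition $\varepsilon\le2L$ means $\phi_0\le\pi/4$. Let $\omega=0.06$ in that case and $\omega=0.306$ otherwise.

**Lemma.** *For $0\le\theta\le\pi/2$ we have $\sin^2\theta-k^2\theta^2\le\omega\varepsilon^2$.*

*Proof of lemma.* The left side is nonpositive for $\theta\ge\phi_0$. For $\theta=x\phi_0$ with $0\le x\le1$, it suffices to prove

$$(\sin x\phi_0/\sin\phi_0)^2-x^2\le\omega .$$

This expression is nondecreasing in $\phi_0$, because $z\cot z$ decreases. At $\phi_0=\pi/4$, the Taylor bound of degree six gives

$$1-\cos(\pi x/2)-x^2\le0.234x^2-0.232x^4<0.06 .$$

At $\phi_0=\pi/2$ the expression is $\sin^2(\pi x/2)-x^2$. On $[0,\frac12]$ the first term is convex, so the expression is at most $x-x^2\le\frac14$. On $[\frac12,1]$ the first term is concave and lies below its tangent at $\frac23$. With $y=x-\frac23$, the expression is then at most

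$$\tfrac{11}{36}+\big(\tfrac{\sqrt3\pi}{4}-\tfrac43\big)y-y^2<0.306 .$$

This proves the lemma.

By invariance of $\Theta$, we may center the ball at the identity. Write a point of the ball as $(t,q)$ with $q=(\cos\phi,\nu\sin\phi)$, where $|\nu|=1$ and $0\le\phi\le\phi_0$. Map it to

$$\Phi=(t,k\phi\nu)/\varepsilon\in\mathbb R^6 .$$

Since $k\phi\le\sin\phi$, we have $|\Phi|<1$. The exponential map $\phi\nu\mapsto q$ of the unit sphere does not increase distances, so $\theta\le|\phi\nu-\phi'\nu'|$. By the lemma, two points with $\Theta\ge\varepsilon$ satisfy $|\Phi-\Phi'|^2\ge1-\omega$.

At most one image has norm below $\omega$, because $4\omega^2<1-\omega$. For two other images, with norms $r,r'\in[\omega,1]$, we have

$$r^2+r'^2-(1+\omega)rr'\le1-\omega .$$

Indeed, the left side is convex and the inequality holds at the four corners of the square. The directions of these images therefore have pairwise inner products at most $s=(1+\omega)/2$.

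We now use Levenshtein's bound [10] in dimension six. Define $Q_0=1$, $Q_1=s$, and $(i+4)Q_{i+1}=(2i+4)sQ_i-iQ_{i-1}$. Suppose $s$ lies between the largest zeros of the Jacobi polynomials $P_i^{(5/2,3/2)}$ and $P_i^{(5/2,5/2)}$. Then the number of unit vectors with pairwise inner products at most $s$ does not exceed

$$\binom{i+4}{i}\left[\frac{2i+5}{5}-\frac{(1+s)(Q_i-Q_{i+1})}{(1-s)(Q_i+Q_{i+1})}\right].$$

The two cases we need are:

| $s$ | $i$ | Valid range contains | $Q_i$ | $Q_{i+1}$ | Bound |
|---|---|---|---|---|---|
| 0.53 | 3 | [0.49, 0.54] | −0.079797 | −0.119166 | < 99.6 |
| 0.653 | 4 | [0.63, 0.66] | −0.083476 | −0.108621 | < 225.7 |

Adding the one exceptional point gives 100 and 226. ∎

As $\varepsilon/L\to0$ one may let $\omega\to0$. The bound 77 for the six-dimensional kissing number [11] and compactness then give $\kappa_1\le78$ for sufficiently small $\varepsilon/L$.

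### Duality

Define

$$\mathcal L(P,\alpha)=\tfrac12|P|^2+\alpha\cdot\ell(P),\qquad D(\alpha)=\sum_j\alpha_j\Delta_j-\tfrac12|P(\alpha)|^2 .$$

The gradient of $D$ is $\ell(P(\alpha))$. Completing the square and using the definition of $G$ give

$$\mathcal L(P,\alpha)=D(\alpha)+\tfrac12|P-P(\alpha)|^2,\qquad|P(\alpha)-P(\beta)|\le G\|\alpha-\beta\|_1.\tag{6}$$

If $P^*$ attains $\sigma^*$, then Eqs. (3) and (6) yield

$$D(\alpha)\le\mathcal L(P^*,\alpha)\le\sigma^*\qquad(\alpha\in\mathcal A).\tag{7}$$

No covering number appears here, because every $\alpha\in\mathcal A$ is dual feasible for all clusterings simultaneously.

### Learning with fractional clusters

**Theorem 2.** *Let $\upsilon>0$.*

*(a) With either routine, the algorithm stops within $1+16G^2\sigma^*/\upsilon^2$ iterations. With the greedy routine at radius $\lambda\varepsilon$, its output satisfies $J_{\lambda,\upsilon}(P)\le\kappa_\lambda\sigma^*$. With the linear programming routine,*

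$$J_{\lambda,\upsilon}(P)\le\gamma_\lambda\sigma^*\quad\text{for all }\lambda\ge1.\tag{8}$$

*(b) For $N\ge3$, the accelerated algorithm of Appendix A attains Eq. (8) within $1+7G\sqrt{\sigma^*\ln N}/\upsilon$ iterations. Each of them solves one convex problem over $\mathcal A$.*

*Proof.* Part (b) is proved in Appendix A. For (a), note that step 6 forms a convex combination, so $\alpha$ stays in $\mathcal A$.

Suppose the algorithm returns $P=P(\alpha)$ in step 4. Monotonicity, Eq. (4), and $\rho\ge1$ give

$$J_{\lambda,\upsilon}(P)\le\tfrac12|P|^2+\rho\,\beta\cdot w\le\rho\,\mathcal L(P,\alpha)=\rho D(\alpha)\le\rho\sigma^* .$$

Suppose it returns $P=P(\beta)$ in step 5. Each coordinate of $\ell(P)$ differs from that of $\ell$ by at most $G^2S\le\upsilon/4$. Hence $\ell(P)-\upsilon\le w\le\ell(P)$, and

$$J_{\lambda,\upsilon}(P)\le\tfrac12|P|^2+\rho\,\beta\cdot w\le\rho\,\mathcal L(P,\beta)=\rho D(\beta)\le\rho\sigma^* .$$

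To count the updates, let $E(\alpha)=D(\alpha)-\frac38\upsilon\sum_j\alpha_j$. When step 6 is reached, the derivative of $E$ in the direction $\beta-\alpha$ is

$$(\beta-\alpha)\cdot(\ell-\tfrac38\upsilon)=\beta\cdot w-\alpha\cdot\ell+\tfrac38\upsilon S>\tfrac38\upsilon S .$$

Since $|P(\beta)-P(\alpha)|\le GS$, the update increases $E$ by at least

$$\tfrac38\upsilon h-\tfrac12G^2h^2=\frac{\upsilon^2}{16G^2}.$$

Initially $E=0$, and $E\le\sigma^*$ throughout by Eq. (7). ∎

The greedy version also applies when each $Y_i$ is a compact subset of $SE3$ and the losses and features are continuous. The unassigned set is compact at each selection, only finitely many centers are chosen, and the same proof works with finitely supported $\alpha$.

## RESULTS ON OPTIMALITY

### The approximation threshold

Hardness results that match the gap of a relaxation are known for constraint satisfaction problems, by reduction from Unique Games [12]. For some geometric problems, Guruswami *et al.* [13] worked directly from Label Cover, using linear constraints and a test that separates coordinate vectors from spread-out vectors. We follow that strategy with a test built from clusters.

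**Theorem 3.** *Fix rational $\varepsilon,L>0$ and $\lambda\ge1$. The input is an explicitly listed training set with arbitrary features, whose number $m$ is part of the input.*

*(a) For every $\rho>\gamma_\lambda$, a polynomial-time algorithm finds parameters and $\lambda\varepsilon$-clusterings of cost at most $\rho\sigma^*$, with zero tolerance.*

*(b) For every $0<\rho<\gamma_\lambda$ there is $\upsilon>0$ such that, unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm always finds $P$ with $J_{\lambda,\upsilon}(P)\le\rho\sigma^*$. This holds even if all $\Delta_j=1$ and each complex has a bounded number of decoys.*

*Proof.* Part (a) is proved in Appendix B. For (b) we use the hardness of Label Cover [14]. An instance is a bipartite graph with a map $\pi_e:[R]\to[R]$ on each edge $e=(u,u')$. A labeling $a$ of the vertices satisfies $e$ if $\pi_e(a(u))=a(u')$. For every $s>0$ there is a constant $R$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a fraction $s$ of the edges.

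*Constants.* Choose $Y$ and $f$ with $F^*(f)=1$ and $F_\lambda(f)>\rho$. By monotonicity we may replace $f$ by an optimal cover $\sum_Bx_B\mathbf 1_B$. By continuity we may make its weights rational, still with sum one. After repeating clusters as needed, we obtain $\varepsilon$-clusters $B_1,\dots,B_k\subset Y$ with

$$\bar f=\frac1k\sum_{l=1}^k\mathbf 1_{B_l},\qquad\Gamma:=F_\lambda(\bar f)>\rho .$$

Choose rational $\delta,\xi\in(0,\frac14)$ such that

$$(1-\delta)^2(1-2\delta)\Gamma>(1+\delta)\rho,\qquad2|Y|\sqrt\xi\le\delta\Gamma.\tag{9}$$

Take the value of $R$ for $s=\delta\xi/4$. Set $\upsilon=\delta$ and $\zeta=\min\{\delta,\xi/(4R)\}$. None of these constants depends on the Label Cover instance.

*Construction.* Introduce a variable $x_0$, and a variable $x_{z,a}$ for every vertex $z$ and label $a$. Let $m$ be the number of variables, and write $x=mP$. Consider the homogeneous conditions

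$$x_{z,a}\ge0,\qquad\sum_ax_{z,a}=x_0,\qquad x_{u,a}\le x_{u',\pi_e(a)}\quad(e=(u,u')).\tag{10}$$

Write them as $M$ inequalities $g(x)\le0$, using two for each equation. Let $T$ be $k^R$ times the number of edges, and put

$$A=\lceil(|Y|+M+1)/\delta\rceil,\qquad H=\lceil\Gamma TA/\zeta\rceil .$$

We take $C=n$ and all $\Delta_j=1$. By the choice of $\psi_j$, the violation of a decoy can be 1 plus any linear form in $x$. There are three kinds of complexes.

* For each edge $(u,u')$ and each map $\chi:[R]\to[k]$, a *test complex* has decoy set $Y$ and violation vector $1+A\sum_ax_{u,a}\mathbf 1_{B_{\chi(a)}}$. There are $T$ of these.
* For each inequality $g(x)\le0$, one complex has a single decoy with violation $1+Hg(x)$.
* There are $H$ complexes that have a single decoy with violation $1-x_0$.

The construction has polynomial size.

**Claim.** *If the instance is satisfiable, then $\sigma^*\le(1+\delta)TA$.*

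*Proof of claim.* Set $x_0=1$ and let $x_{z,a}$ be the indicator of a satisfying labeling. Then Eq. (10) holds and $\frac12|P|^2\le1$. In a test complex the violation is $1+A\mathbf 1_B$ for a single $\varepsilon$-cluster $B$. Using $B$ and singletons costs at most $A+|Y|$. The other complexes cost at most $M$ in total. Thus $\sigma^*\le1+T(A+|Y|)+M\le(1+\delta)TA$.

**Claim.** *If no labeling satisfies more than a fraction $s$ of the edges, then $J_{\lambda,\upsilon}(P)>\rho(1+\delta)TA$ for every $P$.*

*Proof of claim.* By Eq. (9) we may assume $J_{\lambda,\upsilon}(P)\le\Gamma TA$. The single-decoy complexes then force $g(x)\le\zeta$ for every inequality, and $x_0\ge1-\upsilon-\zeta\ge1-2\delta>\frac12$. Hence $y=x/x_0$ satisfies each condition in Eq. (10) with error at most $\xi/(2R)$. In particular,

$$\Big|\sum_ay_{z,a}-1\Big|\le\frac\xi2,\qquad\sum_a|y_{z,a}|\le2.\tag{11}$$

Call a left vertex $u$ *heavy* if $y_{u,a}\ge\xi$ for some $a$, and give it such a label. For each edge $e=(u,u')$ at this vertex, $y_{u',\pi_e(a)}\ge\xi/2$. By Eq. (11), a right vertex has at most $4/\xi$ labels of value at least $\xi/2$. Choosing one of them at random satisfies $e$ with probability at least $\xi/4$. Since $s=\delta\xi/4$, at most a fraction $\delta$ of the edges have a heavy left vertex.

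If $u$ is not heavy, then $|y_{u,a}|\le\xi$ for all $a$, so $\sum_ay_{u,a}^2\le2\xi$. For a uniformly random $\chi$, let

$$f_\chi=\sum_ay_{u,a}\mathbf 1_{B_{\chi(a)}} .$$

Each value $f_\chi(\tau)$ is a sum of independent terms. Its variance is at most $\xi/2$, and its mean is within $\xi/2$ of $\bar f(\tau)$. Therefore $\mathbb E\|f_\chi-\bar f\|_1\le2|Y|\sqrt\xi\le\delta\Gamma$. The Lipschitz property gives $\mathbb EF_\lambda(f_\chi)\ge(1-\delta)\Gamma$.

After $\upsilon$ is subtracted, the violation in the corresponding test complex is still at least $Ax_0f_\chi$. Summing over the edges whose left vertex is not heavy gives

$$J_{\lambda,\upsilon}(P)\ge(1-\delta)T\cdot A(1-2\delta)\cdot(1-\delta)\Gamma .$$

The claim follows from Eq. (9).

Every decoy set is either the fixed set $Y$ or a singleton, so $J_{\lambda,\upsilon}(P)$ can be evaluated in polynomial time. Comparing the cost of an algorithm's output with $\rho(1+\delta)TA$ would thus distinguish the two cases of Label Cover. ∎

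### Lower bounds for the clustering gap

**Theorem 4.** *For $1\le\lambda<2$ we have $\gamma_\lambda\ge\frac32$. If $\varepsilon<2L$, then $\gamma_1\ge4$.*

*Proof.* Take three pure translations at positions $-b,0,b$ on an axis, where $b$ is rational and $\lambda\varepsilon\le b<2\varepsilon$. Give them the values $\frac12,1,\frac12$. The two adjacent pairs, each with weight $\frac12$, show that $F^*\le1$. No $\lambda\varepsilon$-cluster contains all three points, so $F_\lambda\ge\frac32$.

For the second statement use the units of Eq. (5), so that $\varepsilon<1/\sqrt2$. Identify $z=(t,b)\in\mathbb R^6$, $|b|<1$, with the transformation whose quaternion is $(a,b)$, where $a=\sqrt{1-|b|^2}$. Then $\Theta(z,0)=|z|$. For small $r>0$ let $\Sigma$ be the sphere $|z|=\varepsilon+2r^2$. Choose a finite set $Y'$ of rational transformations within Hausdorff distance $r^2$ of $\Sigma$ in the metric $\Theta$. Put $Y=Y'\cup\{0\}$.

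Let $c$ be uniform on the sphere $|c|=r$, and set $f(z)=\Pr[\Theta(z,c)<\varepsilon]$. The random ball about $c$ is a fractional cover, so $F^*(f)\le1$. Also $f(0)=1$. Uniformly for $z\in Y'$,

$$\Theta(z,c)^2=\varepsilon^2-2(t,ab)\cdot c+O(r^2),\qquad|(t,ab)|\ge\varepsilon/\sqrt2 .$$

Hence $f\ge\frac12-O(r)$ on $Y'$.

Suppose that six $\varepsilon$-balls cover $Y'$. Then the concentric closed balls of radius $\varepsilon+r^2$ cover $\Sigma$. The Lusternik–Schnirelmann theorem [15] says that one of any six closed sets covering $S^5$ contains an antipodal pair $z,-z$. But $|b|\le a$ on $\Sigma$, so every center $c'=(t',(a',b'))\in SE3$ satisfies

$$\Theta(z,c')^2+\Theta(-z,c')^2=2|t|^2+2|t'|^2+2-2a^2a'^2-2(b\cdot b')^2\ge2|z|^2 .$$

This is a contradiction, since $|z|>\varepsilon+r^2$. Thus at least seven clusters of any partition meet $Y'$, and at least six of them omit $0$. It follows that $F_1(f)\ge1+6(\frac12-O(r))$. Let $r\to0$. ∎

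### Comparison with the earlier guarantee

TABLE I. Guarantees at tolerance $\upsilon$, with $G=\bar\Delta\bar R$ and $W=G^2\sigma^*/\upsilon^2$.

| Method | Cluster radius | Factor | Iterations |
|---|---|---|---|
| Ref. 1, with $K=4096$ | $\varepsilon$ | 4096 | $4096\max\{2n\sigma^*/(C\upsilon),\,8W\}$ |
| Greedy routine | $\varepsilon$ | 226 (100 if $\varepsilon\le2L$) | $1+16W$ |
| Greedy routine | $\sqrt3\,\varepsilon$ | 2 | $1+16W$ |
| Greedy routine | $2\varepsilon$ | 1 | $1+16W$ |
| Accelerated | every $\lambda\varepsilon$ | $\gamma_\lambda$ | $1+7\sqrt{W\ln N}$ |

## DISCUSSIONS

The best polynomial-time factor for learning with clustered penalties is the clustering gap, and one convex program attains it for all output radii. By Theorems 1, 3, and 4, doubling the radius is exactly what is needed to bring the threshold down to 1.

A sharper estimate of $K$ alone would not give these factors. The proof in Ref. 1 pays for every ball of a separated cover that meets a given ball. For small $\varepsilon/L$ there can be $1+72+270+720=1063$ such balls, as the origin and the first three shells of the lattice $E_6$ show. The contrast increases with the dimension. Covering numbers of Euclidean balls grow exponentially, whereas the clustering gap grows at most cubically (Appendix C).

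We have not determined the numerical value of $\gamma$. The hardness result concerns arbitrary features of unbounded number, which is the generality of the theorem in Ref. 1. It does not exclude better factors for a particular contact potential. The iteration bounds do not count the work inside the linear or convex subproblems, which may be substantial on a full docking grid. We report no experiments on protein data.

## APPENDIX A: ACCELERATED LEARNING

We prove Theorem 2(b) with a form of Nesterov's method [4]. Define $p\in(1,2]$ by $1-1/p=1/(2\ln N)$, and let

$$\Omega(\beta)=eG^2\ln N\,\|\beta\|_p^2 .$$

The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in the $\ell_p$ norm [16]. Also $\|\beta\|_p\le\|\beta\|_1\le\sqrt e\,\|\beta\|_p$. Thus $\Omega$ is $G^2$-strongly convex in the $\ell_1$ norm.

Put $a_t=t/2$, $A_t=t(t+1)/4$, and $\alpha_0=z_0=0$. Iteration $t\ge1$ computes

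$$P_t=P\!\left(\frac{A_{t-1}\alpha_{t-1}+a_tz_{t-1}}{A_t}\right),\qquad\Psi_t(\beta)=\sum_{s\le t}a_s\mathcal L(P_s,\beta)-\Omega(\beta),$$

$$z_t=\operatorname*{argmax}_{\beta\in\mathcal A}\Psi_t(\beta),\qquad\alpha_t=\frac{A_{t-1}\alpha_{t-1}+a_tz_t}{A_t}.$$

Let $c_t=eG^2\ln N/A_t$. The algorithm stops when $4c_tD(\alpha_t)\le\upsilon^2$ and returns $\bar P=\sum_{s\le t}a_sP_s/A_t$. By Eq. (7), it has stopped once $t^2\ge16eG^2\sigma^*\ln N/\upsilon^2$. Since $16e<49$, the iteration bound follows.

**Claim.** *$\Psi_t(z_t)\le A_tD(\alpha_t)$.*

*Proof of claim.* Both sides vanish at $t=0$. Let $r=\|z_t-z_{t-1}\|_1$. Strong concavity, the induction hypothesis, and Eq. (6) give

$$\Psi_{t-1}(z_t)\le\Psi_{t-1}(z_{t-1})-\tfrac12G^2r^2\le A_{t-1}\mathcal L(P_t,\alpha_{t-1})-\tfrac12G^2r^2 .$$

Add $a_t\mathcal L(P_t,z_t)$, and use that $\mathcal L$ is affine in its second argument:

$$\Psi_t(z_t)\le A_tD(\alpha_t)+\tfrac12A_t|P_t-P(\alpha_t)|^2-\tfrac12G^2r^2 .$$

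Since $|P_t-P(\alpha_t)|\le Ga_tr/A_t$ and $a_t^2\le A_t$, the claim follows.

At termination put $\eta=D(\alpha_t)-\frac12|\bar P|^2$. The claim and the convexity of $\mathcal L$ in $P$ give

$$\beta\cdot\ell(\bar P)\le\eta+c_t\|\beta\|_1^2\qquad(\beta\in\mathcal A).\tag{A1}$$

Taking $\beta=0$ shows that $\eta\ge0$, and the stopping rule gives $4c_t\eta\le\upsilon^2$.

Fix $\beta\in\mathcal A$ and let $b=\|\beta\|_1$. If $c_tb\le\upsilon$, then Eq. (A1) gives $\beta\cdot\ell(\bar P)\le\eta+\upsilon b$. Otherwise apply Eq. (A1) to $\frac{\upsilon}{2c_tb}\beta\in\mathcal A$ to obtain

$$\beta\cdot\ell(\bar P)\le\frac{2c_tb\eta}{\upsilon}+\frac{\upsilon b}2\le\upsilon b .$$

In both cases $\beta\cdot(\ell(\bar P)-\upsilon)\le\eta$. By Eqs. (3) and (7),

$$J_{\lambda,\upsilon}(\bar P)\le\tfrac12|\bar P|^2+\gamma_\lambda\eta\le\gamma_\lambda D(\alpha_t)\le\gamma_\lambda\sigma^* .\qquad∎$$

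## APPENDIX B: POLYNOMIAL-TIME SOLVER

We prove Theorem 3(a). Call the intersection of a decoy set with a ball a *trace*. Traces of a given radius are determined by the signs of quadratic polynomials in the 12 coordinates of the center, and $SE3$ is an algebraic set in these coordinates. With a fixed number of variables, the realizable sign patterns can be listed in polynomial time [17].

Every cluster lies in a trace, so only traces of $\varepsilon$-balls are needed in Eq. (2). Minimizing

$$\tfrac12|P|^2+\frac Cn\sum_iF^*(\ell(P)|_{Y_i})$$

is therefore a convex quadratic program of polynomial size in $P$ and the weights $x_B$. It can be solved exactly in polynomial time [18]. Its value is at most $\sigma^*$, so its solution satisfies $J_{\lambda,0}(P)\le\gamma_\lambda\sigma^*$.

It remains to find nearly optimal clusterings for this $P$. We use the shifting method of Hochbaum and Maass [19]. Fix an integer $k$ and put $b=2\lambda\varepsilon$. Divide translation space into cubes of side $kb$, with an offset in $b\{0,\dots,k-1\}^3$. In each coordinate, a given cluster is cut by at most one of the $k$ offsets. It is thus cut into at most $(1+1/k)^3$ pieces on average. For some offset, clustering the cubes separately loses at most this factor.

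The product of a cube with the rotation group is covered by a constant number $M_0$ of $\lambda\varepsilon$-balls. In an optimal clustering of one cube, keep the $kM_0$ most expensive clusters and regroup any other decoys with those $M_0$ balls. Each new cluster costs at most a fraction $1/(kM_0)$ of the optimum. So $(k+1)M_0$ clusters suffice, at the loss of a factor $1+1/k$.

For each nonempty cube, enumerate all ordered lists of at most $(k+1)M_0$ traces of $\lambda\varepsilon$-balls that cover its decoys. Assign each decoy to the first trace containing it. One such list consists of traces containing the clusters just described, in decreasing order of cost. For that list a decoy can move only to a cluster at least as expensive as its own, so the cost does not increase.

Taking the best lists and the best offset loses at most $(1+1/k)^4$. Choose $k$ with $(1+1/k)^4\gamma_\lambda\le\rho$. ∎

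## APPENDIX C: ASSEMBLIES OF SEVERAL CHAINS

The proof of Theorem 2 uses no property of the metric beyond the definitions of $\gamma_\lambda$ and $\kappa_\lambda$. An assembly of $k+1$ rigid chains has configuration space $SE3^k\subset\mathbb R^{12k}$, with squared distances added. The next result gives a factor $O(k^3)$ for it. The proof uses the standard idea of rounding a fractional cover with random nets [20], at each scale of the violations.

**Proposition.** *For every subset of $\mathbb R^d$ with the Euclidean metric, with ball centers restricted to that subset, $F_1\le O(d^3)F^*$ with an absolute implied constant.*

*Proof.* Take $\varepsilon=1$, and write $B(\tau,r)$ for an open ball. An optimal fractional cover gives a finitely supported measure $\mu$ on centers, of mass $|\mu|=F^*(f)$. By monotonicity we may assume $f(\tau)=\mu(B(\tau,1))$, and we discard points where this is zero. By volume, a ball of radius $r$ contains at most $(2r+1)^d$ points with pairwise distances at least 1.

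First cluster the points with $f(\tau)\le7^{-d}\mu(B(\tau,3))$ by the greedy routine. Any point is within distance 3 of at most $7^d$ greedy centers, so the cost is at most $|\mu|$.

Split the other points into levels $Y_l=\{2^l\le f<2^{l+1}\}$. Let $\mu_l$ be the restriction of $\mu$ to $\bigcup_{\tau\in Y_l}B(\tau,1)$. If $\tau\in Y_l$ and $c\in B(\tau,1)$, then

$$f(\tau)\le\mu(B(c,2))\le\mu(B(\tau,3))<7^df(\tau).$$

Each $c$ therefore contributes to $O(d)$ levels, and $\sum_l|\mu_l|=O(d)|\mu|$. A cluster in $Y_l$ costs at most $2^{l+1}$. It suffices to cover $Y_l$ by $O(d^2)2^{-l}|\mu_l|$ unit balls.

Place balls at the points of a Poisson process with intensity $c_0d^22^{-l}\mu_l$, where $c_0$ is a large absolute constant. Let $Z$ be a maximal subset of $Y_l$ with pairwise distances at least 1. Summing $\mu_l(B(z,1))$ over $Z$ gives $2^l|Z|\le3^d|\mu_l|$.

Fix $z\in Z$ and put $\xi=2^l/\mu_l(B(z,2))$, so that $7^{-d}/2\le\xi\le1$. For $\tau\in Y_l\cap B(z,1)$, the ball $B(\tau,1)$ carries at least a fraction $\xi$ of the $\mu_l$-mass of $B(z,2)$. Except with probability $e^{-c_0d^2/8}$, the process has at least $c_0d^2/(2\xi)$ points in $B(z,2)$. Given their number, these are independent samples from the normalized measure.

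Balls have VC dimension $d+1$. By the net theorem [21], $O(\xi^{-1}(d\ln(2/\xi)+\ln(1/p)))$ independent samples meet every ball of probability at least $\xi$, except with probability $p$. For large $c_0$, the set $Y_l\cap B(z,1)$ is therefore covered except with probability $3^{-d}$.

Whenever it is not covered, add the ball $B(z,1)$. The result covers $Y_l$, and its expected size is at most $(c_0d^2+1)2^{-l}|\mu_l|$. ∎

---

[1] D. V. S. Ravikant and R. Elber, J. Chem. Phys. **135**, 065102 (2011).

[2] I. Tsochantaridis, T. Joachims, T. Hofmann, and Y. Altun, J. Mach. Learn. Res. **6**, 1453 (2005).

[3] T. Joachims, T. Finley, and C.-N. J. Yu, Mach. Learn. **77**, 27 (2009); S. Lacoste-Julien, M. Jaggi, M. Schmidt, and P. Pletscher, arXiv:1207.4747.

[4] Yu. Nesterov, Math. Program. **103**, 127 (2005).

[5] X. Zhang, A. Saha, and S. V. N. Vishwanathan, arXiv:1003.1354; K. Pillutla, V. Roulet, S. M. Kakade, and Z. Harchaoui, arXiv:1902.03228.

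[6] D. E. King, arXiv:1502.00046.

[7] S. Artstein-Avidan and B. A. Slomka, arXiv:1704.06753.

[8] D. S. Hochbaum and D. B. Shmoys, Math. Oper. Res. **10**, 180 (1985); J. Plesník, Discrete Appl. Math. **17**, 263 (1987).

[9] A. Dumitrescu, A. Ghosh, and C. D. Tóth, arXiv:1710.00954.

[10] V. I. Levenshtein, in *Handbook of Coding Theory* (Elsevier, Amsterdam, 1998); restated as Eq. (16) in P. G. Boyvalenkov, P. D. Dragnev, D. P. Hardin, E. B. Saff, and M. M. Stoyanova, arXiv:1503.07228.

[11] D. de Laat, N. Leijenhorst, and W. de Muinck Keizer, arXiv:2404.18794.

[12] P. Raghavendra, in *Proceedings of the 40th ACM Symposium on Theory of Computing* (2008), p. 245; A. Ene, J. Vondrák, and Y. Wu, arXiv:1503.03905.

[13] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, ACM Trans. Algorithms **12**(1), 6 (2016).

[14] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, J. ACM **45**, 501 (1998); R. Raz, SIAM J. Comput. **27**, 763 (1998).

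[15] J. Matoušek, *Using the Borsuk–Ulam Theorem* (Springer, Berlin, 2003).

[16] K. Ball, E. A. Carlen, and E. H. Lieb, Invent. Math. **115**, 463 (1994).

[17] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. (Springer, Berlin, 2006).

[18] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, USSR Comput. Math. Math. Phys. **20**(5), 223 (1980).

[19] D. S. Hochbaum and W. Maass, J. ACM **32**, 130 (1985).

[20] H. Brönnimann and M. T. Goodrich, Discrete Comput. Geom. **14**, 463 (1995).

[21] D. Haussler and E. Welzl, Discrete Comput. Geom. **2**, 127 (1987); A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, J. ACM **36**, 929 (1989).
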